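\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\HH}{\mathbb H}
\newcommand{\VV}{\mathbb V}
\newcommand{\WW}{\mathbb W}
\newcommand{\NN}{\mathbb W_{\mathbf n}}
\newcommand{\TT}{\mathbb W_{\mathbf t}}
\newcommand{\LL}{\mathcal L}
\newcommand{\RR}{\mathcal R}
\newcommand{\BB}{\mathcal B}
\newcommand{\Lie}{\mathfrak L}
\newcommand{\g}{\mathfrak g}
\newcommand{\kk}{\mathfrak k}
\newcommand{\F}{\mathsf F}
\newcommand{\D}{\mathrm D}
\newcommand{\nnn}{\mathbf n}
\newcommand{\Gc}{\Gamma_{\rm c}}
\newcommand{\ex}{\mathrm e}
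\newcommand{\ed}{\mathrm d}
\newcommand{\p}{\partial}
\newcommand{\sg}{\nabla^{\rm s}}
\DeclareMathOperator{\diver}{div}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\linspan}{span}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\erfc}{erfc}
\newcommand{\step}[2]{\smallskip\noindent{\sf Step~#1:} {\em #2.}}

\begin{document}

\title[Stabilization by a prescribed wall friction]
{Local stabilization to trajectories for 3D Navier--Stokes equations
by a prescribed wall friction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let an arbitrarily small permeable part of the wall of a three-dimensional
container obey Newton's law pointwise, with a positive surface mass and a scalar
friction coefficient that may change sign. We prove that every Navier--Stokes
trajectory bounded in~$C^2$ can be made locally exponentially stable, at any rate,
by a friction coefficient that is fixed in advance and is affine in the space
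variable. The control thus consists of four scalar signals, which depend on the
trajectory but not on the perturbation.

The proof shows that, for the linearized system, the evolution operators
generated by these signals are norm dense in the compact operators.
Again for the linearized system, we show that a nonnegative friction
cannot stabilize an unstable stationary flow if the permeable part is small.
\end{abstract}

\maketitle
{\footnotesize\tableofcontents}

\section{Introduction}
Consider a fluid in a bounded connected open set $\Omega\subset\R^3$, with smooth
boundary~$\Gamma$ and outward unit normal~$\nnn$:
\begin{equation}\label{NS}
\p_tu+\langle u\cdot\nabla\rangle u-\nu\Delta u+\nabla p_u+h=0,\qquad
\diver u=0,\qquad u|_\Gamma=\gamma+\zeta .
\end{equation}
The viscosity $\nu>0$ and the data $h,\gamma$ are given, and $\zeta$ vanishes
outside a nonempty open set $\Gc\subseteq\Gamma$. Let $(\hat u,p_{\hat u})$ be a
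solution for $t\ge0$ with $\zeta=0$, in general nonstationary and unstable.

Rodrigues~\cite{Rod} stabilized~\eqref{NS} locally to~$\hat u$ by a feedback acting
on the wall acceleration~$\p_t\zeta$. His feedback reads the error $u-\hat u$ in
all of~$\Omega$, and $\zeta$ lies in a space~$E_M$ whose dimension depends on the size
of~$\hat u$ and on the decay rate. He points out that accelerating the boundary
particles is physically more natural than imposing their velocity.

We take that remark one step further. A particle on the wall is accelerated by the
forces acting where it is, so that it obeys a law such as
\begin{equation}\label{wall}
m\,\p_t\zeta+c(t,x)\,\zeta
=-\sigma(u,p_u)\nnn+\sigma(\hat u,p_{\hat u})\nnn\qquad\text{on }\Gc .
\end{equation}
Here $m>0$ is a surface mass, $c$ is a scalar friction coefficient,
$\sigma(u,p)=2\nu\sg u-pI$ is the stress, and $\sg u$ is the symmetric gradient.
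The last term is the known load that makes~$\hat u$ a solution. The law holds for
all three components of~$\zeta$, so $\Gc$ is permeable.
Our question is the following.
{\em Can the stabilizing feedback be replaced by the boundary
condition~\eqref{wall}, with a coefficient~$c$ that is prescribed in advance?}

For the scalar heat equation no condition of this kind does better than the
Dirichlet condition, because of the maximum principle. For the Navier--Stokes
system the answer is positive, and very simple coefficients suffice.
The following statement is made precise in Theorem~\ref{T:main}.

\medskip\noindent{\sc Main Theorem:}
{\it Fix $\Omega$, $\Gc$, and positive numbers $\nu,m,R,\lambda$. There are
$C,\epsilon>0$ with the following property. For every trajectory with
$|\hat u|_{C^2([0,+\infty)\times\overline\Omega)}\le R$ there are bounded smooth
real functions $c_0,c_1,c_2,c_3$ of time such that, for
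\begin{equation}\label{affine}
c(t,x)=c_0(t)+c_1(t)x_1+c_2(t)x_2+c_3(t)x_3,
\end{equation}
system~\eqref{NS}--\eqref{wall} has a unique global solution with $u(0)=u_0$, and
\[
|u(t)-\hat u(t)|_{H^1(\Omega)}^2\le C\ex^{-\lambda t}|u_0-\hat u(0)|_{H^1(\Omega)}^2,
\qquad t\ge0,
\]
whenever $u_0-\hat u(0)$ has $H^1$-norm at most~$\epsilon$ and is an $H^1$-limit of
smooth solenoidal fields with traces supported in~$\Gc$.
If $\hat u$ is stationary, then $c$ is $1$-periodic in time.}

\medskip
The number of signals does not depend on the Reynolds number, on the rate, or on the
size of~$\Gc$. The theorem follows from a stronger linear result, Theorem~\ref{T:dense}:
on any time interval, the evolution operators of the linearized system with
coefficients~\eqref{affine} are norm dense in the space of {\em all} compact operators.
The Main Theorem remains true when the wall velocity is confined to the
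space~$E_M$ of~\cite{Rod}, for large~$M$ (Corollary~\ref{C:EM}).
Section~\ref{sS:rem} shows, for the linearized system, that in general $c$ cannot be
taken nonnegative, independent of~$t$, or independent of~$x$.
We ask more regularity of~$\hat u$ than~\cite{Rod} does, we obtain no explicit bound
on $c$, $C$ or~$\epsilon$, and we do not treat $m=0$.

Boundary stabilization to stationary flows by state feedback is studied, among other
works, in~\cite{Fur,Ray,Bad,BT}, and internal stabilization to trajectories
in~\cite{BRS}. Recently, global exact controllability with a one-component boundary
control was obtained in~\cite{LLWZ,HLZZ}; those controls depend on the initial state.
Semiglobal tracking is proved in~\cite{HHLZ}, with finitely many interior sensors and
actuators joined by a controller with memory. For additive controls of that type, the
number of channels is bounded below by eigenvalue multiplicities~\cite{BT,HHLZ}.
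Dynamic slip conditions appear in~\cite{PR}, where the flow is stabilized by interior
actuators. The closest precedent for~\eqref{wall} is the pointwise wall-shear feedback
of~\cite{BLK}, which is proved to stabilize the two-dimensional channel flow at small
Reynolds numbers. We know of no earlier pointwise boundary condition that stabilizes
an arbitrary flow.

Stabilization by modulating a coefficient is the theme of vibrational
control~\cite{Mee,BH} and of Brockett's problem~\cite{Bro}. That time-varying local
gains allow separate stations to communicate through the plant is an idea from
decentralized control~\cite{AM}. We use the saturation and rescaling technique of
Jurdjevic and Kupka~\cite{JK}. The work specific to~\eqref{wall} has three parts.
The pressure couples the normal velocities at distant points instantaneously, and we
show that this generates every linear operation on them. The viscous boundary layer
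then extends this to the tangential velocities. Finally, high-frequency wall modes,
with their damping cancelled, serve as memory.

Section~\ref{S:prelim} sets up the equations. Section~\ref{S:kicks} determines what
can be done to the wall velocity in an instant, and Section~\ref{S:dense} proves the
density theorem. Section~\ref{S:nonlin} treats the nonlinear system. A lemma on Lie
algebras of operators is proved in the Appendix.

\medskip\noindent{\bf Notation.}
$\LL(X\to Y)$ is the space of bounded linear operators, $\LL(X)=\LL(X\to X)$, and
$\|\cdot\|$ is the operator norm. In a Hilbert space, $P_X$ is the orthogonal
projection onto a closed subspace~$X$, and $(f\otimes g)z\coloneqq(z,g)f$.
Operators on~$X$ are extended by zero to~$X^\perp$, and functions on~$\Gc$ are
extended by zero to~$\Gamma$. Strong convergence of operators means pointwise
convergence. We often use that, for compact~$K$, strong convergence $G_k\to G$ implies
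$\|G_kK-GK\|\to0$. The letter $C$ denotes varying positive constants.

\section{Preliminaries}\label{S:prelim}

\subsection{Functional spaces}
Let $H$ and $V$ be the usual spaces of solenoidal fields, in $L^2(\Omega,\R^3)$ with
zero normal trace and in $H^1_0(\Omega,\R^3)$, respectively. Let $\Pi$ be the Leray
projection onto~$H$. Standard facts on these spaces and on the Stokes problem are
in~\cite{Tem}. The state space is
\[
\HH\coloneqq\{z=(v,\zeta)\in L^2(\Omega,\R^3)\times L^2(\Gc,\R^3)\mid
\diver v=0,\ v\cdot\nnn=\zeta\cdot\nnn\text{ on }\Gamma\},
\]
with scalar product $(z,z')=\int_\Omega v\cdot v'+m\int_{\Gc}\zeta\cdot\zeta'$ and
norm~$|\cdot|$. Let $L^2_0$ be the space of functions in $L^2(\Gc)$ with zero mean.
For $\theta\in L^2_0$, let $\varphi_\theta$ be harmonic in~$\Omega$ with
$\p_\nnn\varphi_\theta=\theta$ on~$\Gamma$. Identifying $H$ with $H\times\{0\}$, we
have the orthogonal decompositions $\HH=H\oplus\WW$ and $\WW=\NN\oplus\TT$, where
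\[
\NN\coloneqq\{(\nabla\varphi_\theta,\theta\nnn)\mid\theta\in L^2_0\},\qquad
\TT\coloneqq\{(0,\zeta)\mid\zeta\cdot\nnn=0\}.
\]
The component $P_\WW z$ depends only on~$\zeta$, and its norm is equivalent
to~$|\zeta|_{L^2}$.

Let $\VV$ be the closure, in the norm $|z|_\VV=|v|_{H^1}$, of the pairs $(v,v|_\Gamma)$
with $v\in C^\infty(\overline\Omega,\R^3)$ solenoidal and $v|_\Gamma$ compactly
supported in~$\Gc$. It contains~$V$, and every field in $C_c^\infty(\Gc,\R^3)$ with zero
flux is the trace of one of its elements. Hence the embedding $\VV\subset\HH$ is dense.
It is also compact. By Korn's inequality, the form
\[
a(z,z')\coloneqq\int_\Omega(2\nu\,\sg v:\sg v'+v\cdot v')
\]
is coercive on~$\VV$. It defines a positive self-adjoint operator~$A$ in~$\HH$, with
compact inverse and $\D(A^{1/2})=\VV$.

\subsection{The evolution problem}\label{sS:evol}
Until the end of Section~\ref{S:dense} we fix $T>0$ and a solenoidal field
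$\hat u\in C^1([0,T]\times\overline\Omega,\R^3)$. Put
$\BB(\hat u)v=\langle\hat u\cdot\nabla\rangle v+\langle v\cdot\nabla\rangle\hat u$ and,
for $g\in L^\infty(\Gc)$,
\[
b(t;z,z')\coloneqq\int_\Omega(\BB(\hat u(t))v-v)\cdot v',\qquad
(\F_gz,z')\coloneqq\int_{\Gc}g\,\zeta\cdot\zeta' .
\]
The operator $\F_g$ is bounded and self-adjoint in~$\HH$. For $z,z'\in\VV$,
\begin{equation}\label{b}
|b(t;z,z')|\le C|z|_\VV|v'|_{L^2},\qquad
|b(t;z,z')+b(t;z',z)|\le C|z||z'|,
\end{equation}
since the two transport terms add up to $\int_{\Gc}(\hat u\cdot\nnn)\zeta\cdot\zeta'$.
Thus $b(t;z,z')=(B(t)z,z')=(z,B^*(t)z')$, where
\begin{equation}\label{B}
B,\ B^*\in C([0,T],\LL(\VV\to\HH)).
\end{equation}
Set $v=u-\hat u$ and $z=(v,\zeta)$. Multiplying the equation for~$v$ by an element
of~$\VV$, and integrating by parts with~\eqref{wall}, gives
\begin{equation}\label{nonlin}
\dot z+(A+B+\F_c)z+N(z,z)=0\quad\text{in }\VV',\qquad
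\langle N(z,\tilde z),z'\rangle\coloneqq
\int_\Omega\langle v\cdot\nabla\rangle\tilde v\cdot v' .
\end{equation}

\begin{definition}
A solution of~\eqref{NS}--\eqref{wall} is a field $u=\hat u+v$ such that
$z=(v,v|_\Gamma)$ is continuous in time with values in~$\VV$ and
satisfies~\eqref{nonlin}.
\end{definition}

For smooth fields this is equivalent to~\eqref{NS}--\eqref{wall}. The test fields have
zero flux, and accordingly~\eqref{wall} fixes the additive constant in the pressure.

For a bounded, strongly measurable function $L\colon[0,T]\to\LL(\HH)$, let $U_L(t,s)$
be the evolution operator of
\[
\dot z+(A+B(t))z=L(t)z .
\]
We write $U=U_0$ and $U^c=U_{-\F_c}$. The following facts are standard consequences
of~\eqref{B}, the energy estimate, and Duhamel's formula with
$\|A^\alpha\ex^{-tA}\|\le Ct^{-\alpha}$.
\begin{itemize}
\item[(U1)] $U(t,s)$ and $U(t,s)^*$ are strongly continuous in $s\le t$. Moreover
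$\|U(t,s)\|\le\ex^{C(t-s)}$, and $U(\cdot,s)z\in L^2((s,T),\VV)$ for $z\in\HH$.
\item[(U2)] For $t>s$, $U_L(t,s)$ is bounded from $\HH$ into $\D(A^{3/4})$, hence
compact from $\HH$ into~$\VV$. Solutions belong to $H^1_{\rm loc}((s,T],\HH)$.
\item[(U3)] $U_L(t,s)\in\LL(\HH)$ is a locally Lipschitz function of $L$ in the norm of
$L^1((s,t),\LL(\HH))$, and of $\hat u$ in the $C^1$-norm.
\end{itemize}

\begin{definition}
A {\em schedule} on $(s,t)$ is a function~\eqref{affine} with
$c_0,\dots,c_3\in C_c^\infty((s,t),\R)$. We denote by $\RR(s,t)$ the norm closure in
$\LL(\HH)$ of the set of operators $U^c(t,s)$, where $c$ is a schedule.
\end{definition}

The elements of $\RR(s,t)$ are compact. By~(U3), piecewise constant $c_0,\dots,c_3$
also give elements of $\RR(s,t)$. By concatenation,
$\RR(r,t)\RR(s,r)\subseteq\RR(s,t)$.

\subsection{Unique continuation}
We use the following case of Fabre's theorem~\cite[Theorem~1.4]{Fab}, which
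extends~\cite{FL}. Let $\widetilde\Omega\subset\R^3$ be open and connected, let $I$ be an
open interval, and let $\mathsf a\in L^\infty(I\times\widetilde\Omega,\R^3)$. Suppose that
$(w,\pi)\in L^2(I,H^1_{\rm loc})\times L^2_{\rm loc}$ solves
\[
\p_tw-\nu\Delta w+\mathcal P w+\nabla\pi=0,\qquad\diver w=0
\qquad\text{in }I\times\widetilde\Omega,
\]
where $(\mathcal Pw)_i=\sum_k\p_k(\mathsf a_kw_i+w_k\mathsf a_i)$, or else
$\mathcal Pw=(\sg w)\mathsf a$. If $w$ vanishes in $I\times\omega$, with
$\omega\subset\widetilde\Omega$ open and nonempty, then $w=0$.

\begin{lemma}\label{L:uc}
Let $0\le s<s'\le T$ and $z_0\in\HH$. If $P_\WW U(t,s)z_0=0$ for all $t\in(s,s')$, or if
$P_\WW U(s',t)^*z_0=0$ for all $t\in(s,s')$, then $z_0=0$.
\end{lemma}
\begin{proof}
In the first case $U(\cdot,s)z_0=(v,0)$ with $v\in L^2((s,s'),V)$. Take a ball
$\mathcal O$ centred on~$\Gc$ with $\overline{\mathcal O}\cap\Gamma\subset\Gc$. Extend $v$
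and $\hat u$ by zero to $\widetilde\Omega=\Omega\cup\mathcal O$. Every solenoidal field in
$C_c^\infty(\widetilde\Omega,\R^3)$ restricts to an element of~$\VV$. Therefore $v$ solves
the system above, with the first form of~$\mathcal P$ and $\mathsf a=\hat u$. By~(U2) and
de~Rham's theorem the pressure is locally square integrable. Since $v$ vanishes in
$\mathcal O\setminus\overline\Omega$, we get $v=0$, and $z_0=0$ by continuity.

In the second case the solution is $(q,0)$ with $q(t)\in V$. For solenoidal~$v'$ we have
$\int_\Omega\BB(\hat u)v'\cdot q=-2\int_\Omega(\sg q)\hat u\cdot v'$. After reversing
time, the same argument applies with the second form of~$\mathcal P$.
\end{proof}

\section{The Oseen--Stokes system: instantaneous operations on the wall}\label{S:kicks}

\begin{definition}
An operator $G\in\LL(\HH)$ is a {\em kick} if $U(t,r)GU(r,s)\in\RR(s,t)$ whenever
$0\le s<r<t\le T$. We set
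$\Lie\coloneqq\{X\in\LL(\HH)\mid\ex^{\alpha X}\text{ is a kick for every }\alpha\in\R\}$.
\end{definition}

The goal of this section is the following.

\begin{theorem}\label{T:wall}
$\LL(\WW)\subseteq\Lie$.
\end{theorem}

\subsection{Auxiliary results}

\begin{lemma}\label{L:sat}
{\rm(i)} Products of kicks, and strong limits of sequences of kicks, are kicks.

{\rm(ii)} $\Lie$ is a Lie algebra, closed under strong limits of sequences. It
contains $\F_g$ for every affine function~$g$.

{\rm(iii)} If $s<s_0<s_1<t$, and $L\colon[s_0,s_1]\to\Lie$ is norm continuous, then
\[
U(t,s_1)U_L(s_1,s_0)U(s_0,s)\in\RR(s,t).
\]
\end{lemma}
\begin{proof}
Let $G_1,\dots,G_n$ be kicks and $s<r_1<\dots<r_n<t$. Cutting $(s,t)$ between
consecutive~$r_i$ and concatenating, we find
\begin{equation}\label{chain}
U(t,r_n)G_nU(r_n,r_{n-1})\cdots G_1U(r_1,s)\in\RR(s,t).
\end{equation}
Since $U(r_1,s)$ is compact, strong convergence of the other factors gives norm
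convergence of the product. This proves~(i): for products, take $n=2$ and let
$r_2\searrow r_1$.

The formulas $\ex^{X+Y}=\lim(\ex^{X/k}\ex^{Y/k})^k$ and
$\ex^{[X,Y]}=\lim(\ex^{X/k}\ex^{Y/k}\ex^{-X/k}\ex^{-Y/k})^{k^2}$ show that $\Lie$ is a Lie
algebra. If $X_k\to X$ strongly, then the $X_k$ are bounded and
$\ex^{\alpha X_k}\to\ex^{\alpha X}$ strongly. Next let $X=\alpha\F_g$, and take
$c=-\alpha g/\tau$ on $(r,r+\tau)$ and $c=0$ elsewhere. Then
\[
U^c(r+\tau,r)=\sum_{n\ge0}\int_{0<t_1<\dots<t_n<1}
U(r+\tau,r+\tau t_n)X\cdots XU(r+\tau t_1,r)\,\ed t_1\cdots\ed t_n .
\]
By~(U1) and dominated convergence this tends strongly to~$\ex^X$ as $\tau\searrow0$.
So $\ex^X$ is a kick, and~(ii) follows.

For~(iii), let $r_i=s_0+i\tau$ be a uniform partition of $[s_0,s_1]$, and let
$z=U_L(\cdot,s_0)z_0$. Duhamel's formula and uniform continuity give
$z(r_{i+1})=U(r_{i+1},r_i)\ex^{\tau L(r_i)}z(r_i)+o(\tau)$, uniformly in~$i$. Each
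operator on the right has norm at most~$\ex^{C\tau}$. Hence their product converges
strongly to $U_L(s_1,s_0)$, and we apply~\eqref{chain}.
\end{proof}

\begin{lemma}\label{L:normal}
$\LL(\NN)\subseteq\Lie$. Moreover $gP_{\TT}\in\Lie$ for every affine function~$g$.
\end{lemma}
\begin{proof}
The operator $\F_g$ vanishes on~$H$, preserves~$\NN$, and is multiplication by $g/m$
on~$\TT$. Consequently all iterated commutators of the~$\F_g$ vanish on $H\oplus\TT$.
We study their restrictions to~$\NN$ by means of Lemma~\ref{L:lie} of the Appendix.

Choose Cartesian coordinates such that $\int_{\Gc}x_i=0$ for $i=1,2,3$, and such that
$\nnn$ has three nonzero components at some point of~$\Gc$. Near this point, any two of
the~$x_i$ are coordinates on~$\Gamma$. Identify $\NN$ with~$L^2_0$, so that
\[
(\theta,\theta')=m\int_{\Gc}\theta\theta'+(S\theta,\theta'),\qquad
(S\theta,\theta')\coloneqq\int_\Omega\nabla\varphi_\theta\cdot\nabla\varphi_{\theta'} .
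\]
The added-mass operator $S$ is self-adjoint, nonnegative, compact and injective.
On~$\NN$ we have $\F_1=(I-S)/m$, and this operator is invertible because the norm of~$\NN$
is equivalent to that of~$L^2_0$. Write $\bar f$ for the mean of~$f$ over~$\Gc$, and put
$M_i\theta=x_i\theta-\overline{x_i\theta}$. Then $X_i\coloneqq\F_{x_i}|_{\NN}=\F_1M_i$ and
\begin{equation}\label{comm}
[M_i,M_j]\theta=\overline{x_i\theta}\,x_j-\overline{x_j\theta}\,x_i .
\end{equation}
Since $X_i-M_i/m$ is compact, so is $[X_i,X_j]$.

Let $Z$ be a bounded operator on the complexification of~$\NN$ that commutes with $S$
and the~$X_i$. Then $Z$ commutes with the~$M_i$. For $i\ne j$ it preserves the range
$\linspan\{x_i,x_j\}$ of~\eqref{comm}, say $Zx_i=\alpha x_i+\beta x_j$ and
$Zx_j=\alpha'x_i+\beta'x_j$. Applying $Z$ to $M_ix_j=M_jx_i$ shows that
\[
x_iZx_j-x_jZx_i=\alpha'x_i^2+(\beta'-\alpha)x_ix_j-\beta x_j^2
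\]
is constant on~$\Gc$. By the choice of coordinates, $\alpha'=\beta=0$ and $\beta'=\alpha$.
Thus $\ker(Z-\alpha)$ contains $x_1,x_2,x_3$, for a single number~$\alpha$. This kernel is
invariant under the~$M_i$, and
$x_if-\overline{x_if}=M_i(f-\bar f)+\bar fx_i$. By induction it contains $f-\bar f$ for
every polynomial~$f$. Hence $Z=\alpha I$.

The hypotheses of Lemma~\ref{L:lie} are verified. Commutators do not see the multiple
of~$I$ in~$\F_1$. Taking real parts, we conclude that every finite-rank operator on~$\NN$
is the strong limit of a sequence of linear combinations of iterated commutators
of the~$\F_g$, $g$ affine. Lemma~\ref{L:sat}(ii) puts these operators in~$\Lie$, and then
all of~$\LL(\NN)$. Finally, $gP_{\TT}=m\F_g-m\F_gP_{\NN}\in\Lie$.
\end{proof}

No operator obtained so far mixes $\NN$ and~$\TT$. The mixing comes from viscosity. For
$y=(v,\zeta)\in\HH$ with $v\in H^1$, let $[y]\coloneqq v|_\Gamma-\zeta$ be the slip of the
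fluid relative to the wall. It is a tangent field on~$\Gamma$. The next lemma is an analogue
of the leading term in the heat content expansion~\cite{BG}, and its proof uses a corrector
of Kato's type~\cite{Kat}.

\begin{lemma}\label{L:layer}
Let $\theta\in C_c^\infty(\Gc)\cap L^2_0$, $\psi=(\nabla\varphi_\theta,\theta\nnn)$, and
$j_\theta\coloneqq[\psi]=\nabla_\Gamma\varphi_\theta$. For $r\in[0,T)$ and every
$y=(v,\zeta)\in\HH$ with $v\in H^1$,
\[
\lim_{\tau\searrow0}\tau^{-1/2}\bigl(U(r+\tau,r)y-y,\psi\bigr)
=-\kappa\int_\Gamma j_\theta\cdot[y],\qquad\kappa\coloneqq2\sqrt{\nu/\pi}.
\]
\end{lemma}
\begin{proof}
By Duhamel's formula, \eqref{B} and~(U1),
\[
|U(r+\tau,r)y-\ex^{-\tau A}y|\le
C\sqrt\tau\,|U(\cdot,r)y|_{L^2((r,r+\tau),\VV)}=o(\sqrt\tau).
\]
It therefore suffices to study $\ell_\tau(y)\coloneqq\tau^{-1/2}(y,\psi-\ex^{-\tau A}\psi)$.

Let $d=\dist(\cdot,\Gamma)$. Choose a smooth field~$\mathsf b$, supported in a collar
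of~$\Gamma$ where $d$ is smooth, with $\mathsf b=j_\theta\times\nabla d$ on~$\Gamma$. Then
$J\coloneqq\nabla d\times\mathsf b$ equals $j_\theta$ on~$\Gamma$. For $0<t\le1$ define
\[
\Phi(t,\varrho)=\int_0^\varrho\erfc\frac{\varrho'}{2\sqrt{\nu t}}\,\ed\varrho',\qquad
\Theta(t)=\curl(\Phi(t,d)\mathsf b)=\Phi_\varrho(t,d)J+\Phi(t,d)\curl\mathsf b .
\]
The field $\Theta(t)$ is solenoidal, equals $j_\theta$ on~$\Gamma$, and tends to zero in
$L^2$ as $t\searrow0$. We have $\p_t\Phi_\varrho=\nu\p_\varrho^2\Phi_\varrho$ and
\[
|\Phi|\le\kappa\sqrt t,\qquad|\Phi_\varrho|\le1,\qquad
|\Phi_t|+|\Phi_{\varrho\varrho}|\le Ct^{-1/2}.
\]
Hence $(\p_t-\nu\Delta)\Theta$ and $\nabla\Theta$ are $O(t^{-1/2})$, uniformly
in~$\overline\Omega$.

The pair $\tilde\psi(t)\coloneqq\psi-(\Theta(t),0)$ is smooth and belongs to~$\VV$.
Let $\tilde v$ be its first component. For $z'\in\VV$, integration by parts gives
\[
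(\p_t\tilde\psi,z')+a(\tilde\psi,z')
=\int_\Omega\bigl(\tilde v-(\p_t-\nu\Delta)\Theta\bigr)\cdot v'
+2\nu\int_{\Gc}(\sg\tilde v)\nnn\cdot\zeta' .
\]
Because $m>0$, the right-hand side is at most $Ct^{-1/2}|z'|$ in absolute value.
Duhamel's formula yields $|\tilde\psi(\tau)-\ex^{-\tau A}\psi|\le C\sqrt\tau$. Thus
\[
\ell_\tau(y)=\tau^{-1/2}\int_\Omega\Phi_\varrho(\tau,d)J\cdot v+(y,\xi_\tau),
\qquad\text{with }\xi_\tau\text{ bounded in }\HH.
\]
The function $\tau^{-1/2}\Phi_\varrho(\tau,\cdot)$ has integral~$\kappa$ over
$(0,+\infty)$ and concentrates at zero. So the first term tends to
$\kappa\int_\Gamma j_\theta\cdot v$ for $v\in H^1$.

If $y\in\VV=\D(A^{1/2})$, then $|y-\ex^{-\tau A}y|=o(\sqrt\tau)$, so $\ell_\tau(y)\to0$.
For these~$y$ it follows that $(y,\xi_\tau)\to-\kappa\int_\Gamma j_\theta\cdot\zeta$.
By density and the bound on~$\xi_\tau$, this limit holds for all $y\in\HH$. Therefore
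$\ell_\tau(y)\to\kappa\int_\Gamma j_\theta\cdot(v-\zeta)$ whenever $v\in H^1$.
\end{proof}

\subsection{Proof of Theorem~\ref{T:wall}}
There are three steps.

\step1{reading one tangential mode}
Take $\theta,\psi,j_\theta$ as in Lemma~\ref{L:layer}, with $|\psi|=1$. Then
$\mu\coloneqq\int_\Gamma|j_\theta|^2$ is positive unless $\varphi_\theta$ is locally constant
on~$\Gamma$. In this step we assume $\mu>0$. Put
\[
P=\psi\otimes\psi,\qquad Q=I-P,\qquad E=I+P_{\TT},\qquad
\eta=\tfrac1{m\mu}(0,j_\theta|_{\Gc})\in\TT .
\]
By Lemmas~\ref{L:sat} and~\ref{L:normal}, $E^{\pm1}$ and $Q+\alpha P$, $\alpha\ge0$, are
kicks. Define
\[
G_\tau\coloneqq\Bigl(Q+\frac1{\kappa\mu\sqrt\tau}P\Bigr)U(r+\tau,r)EQ .
\]
By~\eqref{chain}, $U(t,r+\tau)G_\tau U(r,s)\in\RR(s,t)$ for $s<r<r+\tau<t$.

Let $z=(v,\zeta)\in\VV$ and $y=EQz$. Then $(y,\psi)=0$ and
$[y]=-(z,\psi)j_\theta-\zeta_{\mathbf t}$, where $\zeta_{\mathbf t}$ is the tangential part
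of~$\zeta$. Lemma~\ref{L:layer} gives
\[
G_\tau z\longrightarrow y+(z,\psi)\psi+(z,\eta)\psi=(E+\psi\otimes\eta)z
\qquad\text{in }\HH .
\]
Since $U(r,s)$ is compact from $\HH$ into~$\VV$, we conclude that $E+\psi\otimes\eta$ is a
kick. Multiplying on the left by~$E^{-1}$, so is $I+\psi\otimes\eta$.

Every nonzero $\psi'\in\NN$ equals $\ex^X\psi$ for some $X\in\LL(\NN)$, by a rotation and a
dilation. Hence
$\ex^X(I+\psi\otimes\eta)\ex^{-X}=I+\psi'\otimes\eta=\ex^{\psi'\otimes\eta}$ is a kick.
It follows that $\psi'\otimes\eta\in\Lie$ for all $\psi'\in\NN$.

\step2{reading all tangential modes}
The set
\[
\mathcal E=\{\eta\in\TT\mid\psi'\otimes\eta\in\Lie\text{ for all }\psi'\in\NN\}
\]
is a closed subspace. It contains every $(0,j_\theta|_{\Gc})$: by Step~1 if $\mu>0$, and
trivially otherwise. It is invariant under multiplication by polynomials, because
$[\psi'\otimes\eta,x_iP_{\TT}]=\psi'\otimes x_i\eta$. So if $(0,\zeta)\in\TT$ is orthogonal
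to~$\mathcal E$, then $\zeta\cdot j_\theta=0$ almost everywhere in~$\Gc$, for each~$\theta$.

The Neumann-to-Dirichlet map $\theta\mapsto\varphi_\theta|_\Gamma$ is a pseudodifferential
operator with principal symbol~$|\xi|^{-1}$; see~\cite[Chapter~7, Section~11]{Tay}. Fix
$x^0\in\Gc$ and a unit vector $e$ tangent to~$\Gamma$ at~$x^0$. Let $\chi_0\ge0$ be a
smooth cutoff with small support in~$\Gc$ and $\chi_0(x^0)=1$. Put
\[
\theta_k=\chi_0\,\bigl(\sin(k\,e\cdot(x-x^0))-\varepsilon_k\bigr),
\]
where the constants $\varepsilon_k\to0$ make the mean vanish. The symbol gives
$j_{\theta_k}(x^0)\to e$. Thus two of the fields $j_\theta$ form a tangent frame
near~$x^0$. Hence $\zeta=0$, and $\mathcal E=\TT$.

\step3{duality}
The operators $U(T-s,T-t)^*$ are the evolution operators of the system with $B(t)$
replaced by $B^*(T-t)$. Since the $\F_g$ are self-adjoint, the kicks of that system are
the adjoints of ours. The only property of~$B$ used in this section is~\eqref{B}, which
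is invariant under this replacement. Steps~1 and~2 therefore also give
$\eta\otimes\psi'\in\Lie$ for all $\eta\in\TT$ and $\psi'\in\NN$. For $\eta,\eta'\in\TT$
and a unit vector $\psi\in\NN$,
\[
\eta\otimes\eta'=[\eta\otimes\psi,\psi\otimes\eta']+(\eta,\eta')\,\psi\otimes\psi\in\Lie .
\]
So $\Lie$ contains all finite-rank operators on~$\WW$. By strong limits it
contains~$\LL(\WW)$.\qed

\section{The Oseen--Stokes system: attainable evolution operators}\label{S:dense}

\begin{theorem}\label{T:dense}
Let $\nu,m>0$, let $\Gc\subseteq\Gamma$ be open and nonempty, and let
$\hat u\in C^1([0,T]\times\overline\Omega,\R^3)$ be solenoidal. For all $0\le s<t\le T$,
the set $\RR(s,t)$ is the space of all compact operators on~$\HH$.
\end{theorem}

\subsection{A memory in the wall}
Theorem~\ref{T:wall} gives access to the present wall velocity only. We now show that
the wall can also imitate a controller with internal states.

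\begin{lemma}\label{L:memory}
Let $s<s_0<s_1<t$ and $f_i,g_i\in C([s_0,s_1],\WW)$, $1\le i\le n$. Define
$Wz_0\coloneqq y(s_1)$, where
\begin{equation}\label{ext}
\dot y+(A+B)y=\sum_{i=1}^nr_if_i,\qquad\dot r_i=(y,g_i),\qquad
y(s_0)=z_0,\quad r_i(s_0)=0 .
\end{equation}
Then $U(t,s_1)WU(s_0,s)\in\RR(s,t)$.
\end{lemma}
\begin{proof}
We proceed in three steps, omitting the time variable in~$b$.

\step1{the storage modes}
Let $\phi_l=(w_l,\xi_l)$, $l\ge1$, be an $\HH$-orthonormal sequence in the
infinite-dimensional space $A^{-1}\WW$. Then $\phi_l\to0$ weakly in~$\HH$ and strongly
in~$\VV'$. We claim that
\begin{equation}\label{thin}
|w_l|_{L^2(\Omega)}\to0 .
\end{equation}
Solve $w-\nu\Delta w+\nabla\pi=w_l$ with $w\in V$ and
$|w|_{H^2}+|\pi|_{H^1}\le C|w_l|_{L^2}$. Since $A\phi_l\perp H$, we have
$a(\phi_l,(w,0))=0$, and so
\[
|w_l|_{L^2}^2=-\int_\Gamma\sigma(w,\pi)\nnn\cdot\xi_l
\le C|w_l|_{L^2}|\xi_l|_{H^{-1/2}(\Gamma)} .
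\]
This proves~\eqref{thin}, because $\xi_l\to0$ weakly in $L^2(\Gamma)$. In particular
$\psi_l\coloneqq P_\WW\phi_l$ satisfies $|\psi_l-\phi_l|=|\Pi w_l|_{L^2}\to0$.

By~\eqref{b} the functions $b(\phi_l,\phi_l)$ are uniformly bounded. By~\eqref{B}, for
fixed~$j$, both $b(\phi_j,\phi_l)$ and $b(\phi_l,\phi_j)$ tend to zero uniformly in time as
$l\to\infty$. After passing to a subsequence, we have
\begin{equation}\label{diag}
b(\phi_l,\phi_l)\overset{*}{\rightharpoonup}\beta\ \text{ in }L^\infty(s_0,s_1),\qquad
|b(\phi_j,\phi_l)|+|b(\phi_l,\phi_j)|\le1/l\ \text{ for }j<l .
\end{equation}

\step2{cancelling their damping}
Let $Q_k$ be the $a$-orthogonal projection of~$\VV$ onto
$\linspan\{\phi_{k+1},\dots,\phi_{k+n}\}$. If $e_1,\dots,e_n$ is an $a$-orthonormal basis
of this span, then $AQ_k=\sum Ae_i\otimes Ae_i\in\LL(\WW)$. Let $\rho$ solve
$\dot\rho=\beta\rho$, $\rho(s_0)=1$, and set
\[
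L_k\coloneqq AQ_k+\sum_{i=1}^n
\bigl(\rho f_i\otimes\psi_{k+i}+\rho^{-1}\psi_{k+i}\otimes g_i\bigr)
\in C([s_0,s_1],\LL(\WW)).
\]
Let $z_k=U_{L_k}(\cdot,s_0)z_0$ and $y_k=(I-Q_k)z_k$. For $z'\in\VV$,
\begin{equation}\label{zk}
\frac{\ed}{\ed t}(z_k,z')+a(y_k,z')+b(z_k,z')
=\sum_{i=1}^n\bigl(\rho(z_k,\psi_{k+i})(f_i,z')+\rho^{-1}(z_k,g_i)(\psi_{k+i},z')\bigr).
\end{equation}
We have $a(y_k,z_k)=a(y_k,y_k)$ and, by~\eqref{b}, $|b(z_k,z_k)|\le C|z_k|^2$. The energy
estimate therefore bounds $z_k$ in $L^\infty((s_0,s_1),\HH)$ and $y_k$ in
$L^2((s_0,s_1),\VV)$ by $C|z_0|$, uniformly in~$k$.

\step3{passing to the limit}
Write $Q_kz_k=\sum_i\alpha_{k,i}\phi_{k+i}$ and $q_{k,i}=(z_k,\phi_{k+i})$. Then
$q_{k,i}-\alpha_{k,i}=(y_k,\phi_{k+i})\to0$ in $L^2(s_0,s_1)$. In particular the
$\alpha_{k,i}$ are bounded in~$L^2$, and $z_k-y_k\to0$ in $L^2((s_0,s_1),\VV')$.

Take $z'=\phi_{k+i}$ in~\eqref{zk}. The term $a(y_k,\phi_{k+i})$ vanishes, and
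$b(y_k,\phi_{k+i})\to0$ in~$L^2$ by~\eqref{b} and~\eqref{thin}. With~\eqref{diag} we obtain
\[
\dot q_{k,i}+b(\phi_{k+i},\phi_{k+i})\,q_{k,i}=\rho^{-1}(z_k,g_i)+o(1)
\quad\text{in }L^2(s_0,s_1),\qquad q_{k,i}(s_0)\to0 .
\]
So the $q_{k,i}$ are bounded in~$H^1$. Along a subsequence, $q_{k,i}\to q_i$ uniformly,
$y_k\rightharpoonup y$ in $L^2((s_0,s_1),\VV)$, and $z_k\rightharpoonup y$ in
$L^2((s_0,s_1),\HH)$. The limit satisfies $\dot q_i+\beta q_i=\rho^{-1}(y,g_i)$ and
$q_i(s_0)=0$.

Now fix $z'\in\VV$ in~\eqref{zk}, and write $b(z_k,z')=(z_k,B^*z')$. Then $(z_k,z')$ is
bounded in $H^1(s_0,s_1)$, so it converges uniformly. In the limit,
$\dot y+(A+B)y=\sum\rho q_if_i$ and $y(s_0)=z_0$. Hence $y$ and $r_i=\rho q_i$ form the
unique solution of~\eqref{ext}, and the whole sequence $z_k(s_1)$ converges weakly
to~$Wz_0$.

Thus $U_{L_k}(s_1,s_0)\to W$ in the weak operator topology. Multiplication on both
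sides by compact operators turns this into norm convergence. The lemma follows from
Theorem~\ref{T:wall} and Lemma~\ref{L:sat}(iii).
\end{proof}

\subsection{Proof of Theorem~\ref{T:dense}}
With a memory available, we observe first and act afterwards. The same scheme is used,
with an external controller, in~\cite[Section~3.1]{HHLZ}.

Fix $s<s_0<s_*<s_1<t$. In Lemma~\ref{L:memory} take $g_i$ supported in $(s_0,s_*)$ and
$f_i$ supported in $(s_*,s_1)$. Then
\[
W=U(s_1,s_0)+\sum_{i=1}^n
\Bigl(\int_{s_*}^{s_1}U(s_1,r)f_i(r)\,\ed r\Bigr)\otimes
\Bigl(\int_{s_0}^{s_*}U(r,s_0)^*g_i(r)\,\ed r\Bigr).
\]
By Lemma~\ref{L:uc}, only the zero vector is orthogonal to all integrals of the first
kind, and likewise for the second kind. So both kinds fill dense subspaces of~$\HH$. Since
$U(s_1,s_0)$ is compact, the operators $W$ are norm dense in the compact operators.
Therefore $U(t,s_1)KU(s_0,s)\in\RR(s,t)$ for every compact~$K$. Letting $s_0\searrow s$
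and $s_1\nearrow t$, and using~(U1), we get $K\in\RR(s,t)$.\qed

\section{Stabilization of the Navier--Stokes system}\label{S:nonlin}

\subsection{Main Theorem}

\begin{theorem}\label{T:main}
Fix $\Omega$, a nonempty open set $\Gc\subseteq\Gamma$, numbers $\nu,m,R,\lambda>0$, and
$\delta\in(0,1)$. There are finitely many schedules $c^1,\dots,c^J$ on $(0,\delta)$, and
constants $C,\epsilon>0$, with the following property. Let $\hat u$ solve~\eqref{NS} with
$\zeta=0$ and $|\hat u|_{C^2([0,+\infty)\times\overline\Omega)}\le R$. For each integer
$n\ge0$ there is an index~$i_n$, determined by $\hat u(n+\cdot)|_{[0,1]}$, such that for
\[
c(t,x)\coloneqq c^{i_n}(t-n,x),\qquad t\in[n,n+1],
\]
and every $z_0\in\VV$ with $|z_0|_\VV\le\epsilon$, equation~\eqref{nonlin} has a unique
solution $z\in C([0,+\infty),\VV)$ with $z(0)=z_0$. It satisfies
\[
|z(t)|_\VV^2\le C\ex^{-\lambda t}|z_0|_\VV^2,\qquad t\ge0 .
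\]
\end{theorem}
\begin{proof}
We treat the linear part first.

\step1{a finite set of schedules}
We use a covering argument, as in~\cite[Section~3.1]{HHLZ}. Let $\mathcal U$ be the closure in
$C^1([0,1]\times\overline\Omega)$ of the solenoidal fields of $C^2$-norm at most~$R$. It is
compact. The norm of $U(1,\delta)$ in $\LL(\HH\to\VV)$ is bounded uniformly on~$\mathcal U$.
So there is $\varepsilon_0>0$ such that, for $\hat u\in\mathcal U$ and a schedule~$c$ on
$(0,\delta)$,
\begin{equation}\label{contr}
\|U^c(\delta,0)\|_{\LL(\HH)}<\varepsilon_0\quad\Longrightarrow\quad
\|U^c(1,0)\|_{\LL(\VV)}\le\tfrac12\ex^{-\lambda/2}.
\end{equation}
For each $\hat u\in\mathcal U$, Theorem~\ref{T:dense} gives $0\in\RR(0,\delta)$. Hence some
schedule satisfies the left inequality in~\eqref{contr}. By~(U3) it does so in a
neighbourhood of~$\hat u$. A finite subcover gives $c^1,\dots,c^J$. We let $i_n$ be the
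first index whose neighbourhood contains $\hat u(n+\cdot)$.

\step2{the nonlinear term}
We follow Fujita and Kato~\cite{FK}. The map $z\mapsto v$ is bounded from $\HH$ into~$L^2$
and from $\VV$ into~$L^6$. By interpolation it is bounded from $\D(A^{1/4})$ into~$L^3$.
H\"older's inequality then gives
\begin{equation}\label{N}
|N(z,\tilde z)|_{\D(A^{1/4})'}\le C|z|_\VV|\tilde z|_\VV .
\end{equation}
The norm of $\ex^{-tA}$ from $\D(A^{1/4})'$ into $\VV$ is at most $Ct^{-3/4}$. By
Duhamel's formula and the singular Gronwall inequality, the solution of
$\dot z+(A+B+\F_c)z=f$ satisfies
\[
|z|_{C([n,n+1],\VV)}\le C\bigl(|z(n)|_\VV+|f|_{L^\infty((n,n+1),\D(A^{1/4})')}\bigr).
\]
The constant is independent of $n$ and~$\hat u$, since only finitely many schedules occur.
If $|z(n)|_\VV\le\epsilon$ and $\epsilon$ is small, then~\eqref{N} and the contraction
principle give a solution of~\eqref{nonlin} on $[n,n+1]$ with
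\[
|z|_{C([n,n+1],\VV)}\le C|z(n)|_\VV,\qquad
|z(n+1)-U^c(n+1,n)z(n)|_\VV\le C|z(n)|_\VV^2 .
\]
Decrease $\epsilon$ so that $C\epsilon\le\frac12\ex^{-\lambda/2}$. Then~\eqref{contr} yields
$|z(n+1)|_\VV\le\ex^{-\lambda/2}|z(n)|_\VV$. Global existence and decay follow by induction.
For uniqueness, apply~\eqref{N} and the singular Gronwall inequality to the difference of
two solutions.
\end{proof}

\subsection{A finite-dimensional wall}
Let $E_1\subseteq E_2\subseteq\cdots$ be finite-dimensional spaces of traces of elements
of~$\VV$. Suppose that the spaces $\VV_M\coloneqq\{(v,\zeta)\in\VV\mid\zeta\in E_M\}$ have
dense union in~$\VV$. Posing~\eqref{nonlin} in~$\VV_M$, with test fields in~$\VV_M$, amounts
to requiring $\zeta(t)\in E_M$ and projecting~\eqref{wall} orthogonally onto~$E_M$.

\begin{corollary}\label{C:EM}
In the setting of Theorem~\ref{T:main} there is $M_0$ such that its conclusion holds in
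$\VV_M$ for all $M\ge M_0$, with schedules and constants independent of~$M$.
\end{corollary}
\begin{proof}
Let $U^c_M$ be the evolution operator on the closure of $\VV_M$ in~$\HH$. The constants in
(U1)--(U3) and~\eqref{N} come from bounds on the forms, so they are uniform in~$M$. It is
therefore enough to prove, for fixed $\hat u$ and~$c$, that
$\limsup_M\|U_M^c(\delta,0)\|\le\|U^c(\delta,0)\|$.

Take initial states $z_M$ of norm one and a subsequence with $z_M\rightharpoonup z_0$. By
the energy estimate and the density of $\bigcup\VV_M$, the solutions converge weakly to
$U^c(\cdot,0)z_0$ at every time. At time~$\delta$ they are bounded in~$\VV$, so they converge
strongly in~$\HH$. Since $|z_0|\le1$, the inequality follows.
\end{proof}

The control spaces of~\cite[Section~2.2]{Rod} qualify when $\Gc=\{\chi\ne0\}$, where
$\chi$ is the cutoff used there. Their elements are $C^2$, have zero flux and vanish
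outside~$\Gc$. So they lie in $H^1_0(\Gc)$ and are traces of elements of~$\VV$. If
$\zeta\in C_c^\infty(\Gc,\R^3)$ has zero flux, then, in the notation of that paper,
$\chi P^{\mathcal O}_{\chi^\perp}P^{\mathcal O}_M(\zeta/\chi)\to\zeta$ in $H^1(\Gamma)$.
This gives the density.

\subsection{Remarks on the friction coefficient}\label{sS:rem}
In this subsection $c$ is any bounded measurable function of $(t,x)$.

\subsubsection{Negative values are needed}
\begin{proposition}
Let $\hat u\in C^1(\overline\Omega,\R^3)$ be a stationary flow whose no-slip
Oseen--Stokes system has an exponentially growing eigenmode, and fix $m>0$. If the area of
$\Gc$ is small enough, then for every $c\ge0$ the equation
$\dot z+(A+B+\F_c)z=0$ has an exponentially growing solution.
\end{proposition}
\begin{proof}
Let $K_0$ be the time-one map of the no-slip system in~$H$. Define the compact operator
$K(v,\zeta)=(K_0\Pi v,0)$ on $L^2(\Omega,\R^3)\times L^2(\Gamma,\R^3)$. We claim that
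$\sup_{c\ge0}\|U^c(1,0)-K\|_{\LL(\HH)}\to0$ as the area $|\Gc|$ tends to zero.

Consider patches $\Gamma_k$ with $|\Gamma_k|\to0$, coefficients $c_k\ge0$, and solutions
$z_k=(v_k,\zeta_k)$ with $|z_k(0)|\le1$. By the energy estimate, $\ex^{-Ct}|z_k(t)|$ is
nonincreasing and $v_k$ is bounded in $L^2((0,1),H^1)$, with constants independent of~$k$.
The trace embedding into $L^4(\Gamma)$ gives
$|\zeta_k|_{L^2}\le C|\Gamma_k|^{1/4}|v_k|_{H^1}$. Hence $z_k-(\Pi v_k,0)\to0$ in $L^2$ in
time. Also $\p_t\Pi v_k$ is bounded in $L^2((0,1),V')$.

By the Aubin--Lions lemma, along a subsequence, $z_k(t)\to(v(t),0)$ for almost every~$t$
and $\Pi v_k(t)\rightharpoonup v(t)$ for every~$t$, where $v$ solves the no-slip system. The
monotonicity gives $\limsup|z_k(1)|\le|v(1)|_{L^2}$, so $z_k(1)\to(v(1),0)$ strongly. By
compactness $Kz_k(0)$ has the same limit. This proves the claim.

The spectral radius of~$K$ exceeds one. So there are numbers $1<\varrho_1<\varrho_2$, a
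$K$-invariant splitting $z=z_++z_-$ whose first space is a nonzero subspace of~$H$, and an
equivalent norm, such that $|Kz_+|\ge\varrho_2|z_+|$ and $|Kz_-|\le\varrho_1|z_-|$. Every
operator on~$\HH$ close enough to~$K$ preserves the cone $\{|z_-|\le|z_+|\}$, and
multiplies $|z_+|$ there by at least~$\varrho_1$. Apply this to the operators $U^c(n+1,n)$.
\end{proof}

\subsubsection{Dependence on time is needed}
Let $\hat u=0$ and $c=c(x)$. Then $A+B+\F_c$ is self-adjoint, and its form restricted
to~$V$ is that of the no-slip Stokes operator. By the min-max principle, its lowest
eigenvalue is at most the first Stokes eigenvalue. So the linear decay rate cannot be made
arbitrarily large.

\subsubsection{Dependence on space is needed}
Let $\hat u=0$, let $\Omega$ be the unit ball, $\Gc=\Gamma$ and $c=c(t)$. The field
$v=w(t,|x|)\,e_3\times x$ solves the linear system, with zero pressure, if
\[
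\p_tw=\nu\bigl(\p_r^2w+\tfrac4r\p_rw\bigr)\ \text{ for }r<1,\qquad
m\,\p_tw+\nu\,\p_rw+cw=0\ \text{ at }r=1 .
\]
This is the radial heat equation in the unit ball of~$\R^5$. Testing with the negative
part of~$w$ shows that $w\ge0$ is preserved, whatever the sign of~$c$. Start from the
positive Dirichlet ground state~$w_0$ of $-\nu\Delta$ in that ball, with eigenvalue~$\mu_0$.
The maximum principle gives $w(t)\ge\ex^{-\mu_0t}w_0$. So the linear decay rate is again
bounded independently of~$c$.

\appendix
\section{A lemma on Lie algebras of operators}

For a Lie algebra~$\g$, we write $[\g,\g]$ for the linear span of its commutators. The
lemma below requires neither simplicity nor nonresonance of the spectrum of~$S$. Isolating
spectral gaps by averaging is a familiar device in bilinear control~\cite{JK,BCCS}. A related
algebraic result is the classification of finitary simple Lie algebras~\cite{Bar}, which
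we do not use.

\begin{lemma}\label{L:lie}
Let $S,X_1,\dots,X_n$ be bounded self-adjoint operators on an infinite-dimensional complex
Hilbert space, and let $\g$ be the complex Lie algebra they generate. Assume that
\begin{itemize}
\item[\rm(a)] $S$ is compact, nonnegative and injective, and all $[X_i,X_j]$ are compact;
\item[\rm(b)] the only bounded operators commuting with $S,X_1,\dots,X_n$ are the scalars.
\end{itemize}
Then every finite-rank operator is the strong limit of a sequence in $[\g,\g]$.
\end{lemma}
\begin{proof}
Write $S=\sum_{l\ge1}s_lP_l$, where $s_1>s_2>\dots>0$ and the $P_l$ are finite-rank orthogonal
projections with sum~$I$. Let $\mathcal H_1$ be the range of~$P_1$. Let $\kk$ be the norm
closure of $\mathbb CS+[\g,\g]$. It is a Lie algebra of compact operators, closed under
adjoints, and
\[
[\g,\kk]\subseteq\kk,\qquad[\kk,\kk]\subseteq\overline{[\g,\g]}.
\]
Let $\mathcal A$ be the associative algebra generated by~$\kk$.

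\step1{$\mathcal A$ is norm dense in the compact operators}
The commutant $\mathcal M$ of~$\kk$ is a von Neumann algebra whose elements commute
with~$S$. By the Jacobi identity, $\delta_i=[X_i,\cdot]$ is a derivation of~$\mathcal M$. If
$Q$ is a central projection of~$\mathcal M$, then $\delta_iQ=2Q\delta_iQ$, which forces
$\delta_iQ=0$. By~(b), $Q\in\{0,I\}$. So $\mathcal M$ is a factor.

The elements of $\mathcal M$ preserve~$\mathcal H_1$. Those that vanish on~$\mathcal H_1$ form
a proper, weakly closed, two-sided ideal, which in a factor is zero. Hence $\mathcal M$ is
finite-dimensional, and is isomorphic to a full matrix algebra. Its derivations are inner:
$\delta_i=[Z_i,\cdot]$ with $Z_i\in\mathcal M$.

Since $[X_i,X_j]\in\kk$, the $\delta_i$ commute on~$\mathcal M$. So $[Z_i,Z_j]$ is central
and has trace zero, and therefore vanishes. Then $\delta_jZ_i=0$ for all~$j$, and $Z_i$ is
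scalar by~(b). Thus every element of~$\mathcal M$ commutes with the~$X_i$, and
$\mathcal M=\mathbb CI$ by~(b) again. The closure of~$\mathcal A$ is an irreducible
$C^*$-algebra of compact operators, so it contains all of them~\cite[Section~1.4]{Arv}.

\step2{$P_l\kk P_1\ne\{0\}$ for infinitely many~$l$}
For $Y\in\kk$ and $\mu\in\R$, set
\[
Y^\mu\coloneqq\lim_{\tau\to\infty}\frac1\tau\int_0^\tau
\ex^{-\mathrm i\mu t}\ex^{\mathrm itS}Y\ex^{-\mathrm itS}\,\ed t
=\sum_{s_j-s_k=\mu}P_jYP_k .
\]
The limit exists in norm, because a compact operator is a norm limit of finite sums of
its blocks. The integrand lies in~$\kk$, so $Y^\mu\in\kk$. We call $Y^\mu$ homogeneous of
degree~$\mu$. If $\mu\ne0$, the sum is finite and $Y^\mu$ has finite rank. The operator
$Y^0$ preserves~$\mathcal H_1$.

Suppose that the claim fails, and fix $0\ne e\in\mathcal H_1$. Then $\kk e$ is
finite-dimensional, and $Ye=\sum_lY^{s_l-s_1}e$ is a finite sum. So $\kk e$ is spanned by
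$Y_1e,\dots,Y_qe$ for some homogeneous $Y_i\in\kk$. List those of nonzero degree first. We have
\[
\kk=\linspan\{Y_1,\dots,Y_q\}+\{Y\in\kk\mid Ye=0\}.
\]
Reorder products as in the Poincar\'e--Birkhoff--Witt theorem, with the operators that
annihilate~$e$ on the right. This shows that $\mathcal Ae$ lies in the span of the vectors
$Y_1^{k_1}\cdots Y_q^{k_q}e$. Each of these belongs to~$\mathcal H_1$ or to the range of some
$Y_i$ of nonzero degree. So $\mathcal Ae$ is finite-dimensional, contrary to Step~1.

\step3{operators of rank one}
For large~$l$ we have $s_1-s_l>s_2$. Then $s_j-s_k=s_l-s_1$ implies $s_k>s_2$, that is,
$k=1$ and $j=l$. Hence $P_lYP_1=Y^{s_l-s_1}\in\kk$ for all $Y\in\kk$. By Step~2, along a
sequence $l\to\infty$ there are $J_l\in\kk$ with $J_l=P_lJ_lP_1$ and $\|J_l\|=1$. Since
$\mathcal H_1$ is finite-dimensional, we may assume that $J_l^*J_l\to\Lambda\ne0$ in norm.

For $Y\in\kk$, compactness gives $\|YJ_l\|\le\|YP_l\|\to0$. By induction, for fixed
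$Y_1,\dots,Y_q\in\kk$,
\[
[\cdots[[J_l,Y_1],Y_2],\dots,Y_q]=J_lY_1Y_2\cdots Y_q+o(1)\qquad\text{in norm}.
\]
By Step~1 it follows that $\dist(J_lK,\kk)\to0$ for every compact~$K$. Taking adjoints,
$\dist(K'J_l^*,\kk)\to0$ for every compact~$K'$. So the distance from
\[
[K'J_l^*,J_lK]=K'J_l^*J_lK-J_lKK'J_l^*
\]
to $[\g,\g]$ tends to zero. Since $J_l^*\to0$ strongly, these commutators converge strongly
to $K'\Lambda K$. Every operator of rank one has this form, and finite sums give the lemma.
\end{proof}

\end{document}
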